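\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\n}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Stochastic non-smooth optimization at small radii:\\ Pattern moves and the optimal number of samples}
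\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many samples a randomized algorithm needs to find a $(\delta,\eps)$-Goldstein stationary point of an $L$-Lipschitz function with initial gap $\Gamma$. Standard methods take of the order of $T=\Gamma/(\delta\eps)$ descent steps, and the resulting factor $1/\delta$ is commonly regarded as optimal. We show that it is not. For $\delta\le\Gamma/L$ and $\eps/L$ below an absolute constant, the correct count in high dimension is, up to absolute constant factors,
\[
T\exp\Big(-\Theta\Big(\frac{\eps}{L}\sqrt{\log T}\Big)\Big).
\]

The upper bound holds in every dimension. It is attained by nesting pattern moves of Hooke--Jeeves type, accepted by a sufficient decrease test that is affine in the stepsize. The lower bound holds for all randomized algorithms, with unlimited reuse of random numbers, in dimension at least of order $T^4$ times a logarithm. The two bounds also agree on the number of samples per step, for function values and for gradients of Lipschitz samples. The same holds for function values with independent or H\"older-correlated errors of finite variance, when these errors dominate the variance of a finite difference.
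\end{abstract}

\section{Introduction}

The problem studied in this paper is
\begin{equation}\label{eq:prob}
\min_{x\in\R^n} f(x),\qquad f(x)=\E_\xi[F(x,\xi)],
\end{equation}
where $f$ is $L$-Lipschitz, need not be smooth or convex, and satisfies $f(0)-\inf f\le\Gamma$. An algorithm sees $f$ only through samples of $F$. The usual goal in finite time \cite{Goldstein,ZhangLin} is a \emph{$(\delta,\eps)$-stationary point}, meaning a point $x$ with
\[
\dist(0,\partial_\delta f(x))\le\eps,\qquad \partial_\delta f(x)=\conv\bigcup_{\n{y-x}\le\delta}\partial f(y),
\]
where $\partial f$ is the Clarke subdifferential \cite{Clarke}. In the language of derivative-free optimization, $\delta$ is the final stepsize and $\delta\eps$ is the sufficient decrease. From a point that is not $(\delta,\eps)$-stationary, some step of length $\delta$ reduces $f$ by $\delta\eps$. Hence
\[
T=\frac{\Gamma}{\delta\eps}
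\]
steps are enough. We ask how many are necessary, and what they cost in samples, when $\delta$ is small compared with $\eps$.

\subsection{A short review of sample sizes in non-smooth optimization}

Our starting point is the work of Rinaldi, Vicente, and Zeffiro \cite{RVZ}. Their direct-search and trust-region methods accept a step of length $\delta$ when the estimated reduction is at least a multiple of $\delta^q$, with $q>1$. This corresponds to $\eps$ of order $\delta^{q-1}$. For $q\in(1,2]$ and noise with enough moments, they need $O(\delta^{-2q})$ samples per iteration, or $O(\delta^{2-2q})$ with common random numbers. Iterations thus become cheaper as $q$ approaches $1$. They point out in \cite[Remark 5.1]{RVZ} that the total cost may behave differently, and leave the trade-off open for non-smooth objectives. Later work has considered sequential tests \cite{DRV}, the effect of correlated errors on smooth problems \cite{HSP}, and direct search with extrapolation on non-smooth problems \cite{PRS}.

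In a parallel line of research, $O(TL^2\eps^{-2})$ gradients were shown to suffice for $(\delta,\eps)$-stationarity, whether they are exact \cite{Davis,ZhangLin} or stochastic \cite{CMO}. For function values of Lipschitz samples, the bound of \cite{LZJ} was eventually improved to $O(TnL^2\eps^{-2})$ in \cite{KS}. All these methods are randomized, and dimension-free bounds are impossible for deterministic ones \cite{JKLSZ}. To our knowledge, every bound for general Lipschitz functions that is polynomial in $n$ and $1/\eps$ grows at least linearly in $1/\delta$.

The rate $TL^2\eps^{-2}$ is matched by a lower bound for stochastic gradients \cite{CMO}, derived from \cite{Arjevani}. It is also matched by a recent lower bound of Kornowski \cite{Kornowski} for exact gradients and zero-respecting algorithms. Both require $\eps=O(\delta L^2/\Gamma)$, that is, $T=O(L^2/\eps^2)$. The reason is that a chain of $T$ stages of slope $\eps$ has Lipschitz constant of order $\eps\sqrt T$. In the terms of \cite{RVZ}, these bounds cover only $q\ge2$, and so miss the range where the samples per iteration are reduced. Joint lower bounds in dimension and accuracy for function values have appeared in \cite{XY,ZhangWu}. The argument of \cite{XY} charges an information cost to each stage of a chain, as ours does.

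\subsection{The contributions of this paper}

Our first result is that the factor $1/\delta$ can be beaten. We give a method that performs only
\[
O\Big(T\exp\big(-c(\eps/L)\sqrt{\log T}\,\big)\Big)
\]
descent steps, each at the usual cost (Theorem~\ref{th:upper}). For fixed $\eps$, the saving exceeds every power of $\log(1/\delta)$. The method extrapolates along its own past displacement, as in the pattern move of Hooke and Jeeves \cite{HJ}, and it does so on many nested scales.

Our second result is that this unusual rate is the correct one, up to the constant in the exponent (Theorem~\ref{th:lower}). The main ingredient is a chain with arbitrarily many stages, a bounded Lipschitz constant, and no Goldstein stationary point before its last stage. It follows that, in high dimension, the classical rates are optimal exactly as long as $\log T=O(L^2/\eps^2)$. This range is exponentially larger than the one covered by \cite{CMO,Kornowski}.

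Together, the two results determine the best possible total cost in the trade-off raised in \cite{RVZ}, in high dimension. For every $q>1$, the optimal number of function values is of order $n^2\delta^{-3q}$ with independent errors, and of order $n^2\delta^{2-3q}$ under the correlation condition of \cite{RVZ}. At $q=1$ both expressions cease to be optimal.

The gain over $1/\delta$ is asymptotic, and we have not optimized constants. We make no claim about practical performance, and no claim of optimality in low dimension.

\subsection{Outline of the paper}

Section~\ref{s:main} states the sampling conditions and the main results, and compares them with existing sample sizes. Section~\ref{s:upper} presents and analyzes the method. Section~\ref{s:lower} constructs the worst-case function and proves the lower bound. Section~\ref{s:concl} lists some open questions. Three proofs that follow known patterns are given in an appendix.

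\section{Sampling conditions and the optimal number of samples}\label{s:main}

We assume throughout that
\begin{equation}\label{eq:range}
0<\eps\le L/2,\qquad 0<\delta\le\Gamma/L,
\end{equation}
so that $T\ge L/\eps\ge2$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. We write $\hat v=v/\n v$, with $\hat 0=0$, and $[a:b]$ for the integers from $a$ to $b$. Inequalities between vectors and positive parts $v_+$ are componentwise.

\subsection{The sampling conditions}

Let $F$ be jointly measurable, and let $\bar F=F-f$ be the sampling error. The first condition is the one used in \cite{KS,LZJ}.

\begin{assumption}\label{as:lip}
$F(\cdot,\xi)$ is $L(\xi)$-Lipschitz, with $\E[L(\xi)^2]\le L^2$.
\end{assumption}

The second condition interpolates between the two noise models of \cite{RVZ}, with second moments. The case $H=0$ covers errors of bounded variance, and $H=1$ is their correlation condition.

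\begin{assumption}\label{as:hold}
For some $\sigma>0$ and $H\in[0,1]$, and all $x\ne y$,
\[
\E\big[|\bar F(x,\xi)-\bar F(y,\xi)|^2\big]\le\sigma^2\n{x-y}^{2H}.
\]
\end{assumption}

Let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$. A query is a pair $(x,j)$, so random numbers can be reused at will. A \emph{value oracle} returns $F(x,\xi_j)$. A \emph{gradient oracle} also returns $\nabla F(x,\xi_j)$ when it exists. It may add any information determined by $F(\cdot,\xi_j)$ on an arbitrarily small neighborhood of $x$. An algorithm knows the parameters of the problem, chooses its queries adaptively and at random, and may output any point.

We consider three settings, each with its own \emph{cost per step} $S$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|l|l|l|}
\hline
setting & oracle & conditions & $S$\\
\hline
(a) & gradient & Assumption~\ref{as:lip} & $L^2\eps^{-2}$\\
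(b) & value & Assumption~\ref{as:lip} & $nL^2\eps^{-2}$\\
(c) & value & Assumption~\ref{as:hold}, \ $n\sigma^2\delta^{2H-2}\ge L^2$ & $n^2\sigma^2\delta^{2H-2}\eps^{-2}$\\
\hline
\end{tabular}
\end{center}

\subsection{The optimal number of samples}

The following two theorems are proved in Sections~\ref{s:upper} and~\ref{s:lower}.

\begin{theorem}\label{th:upper}
Let \eqref{eq:range} hold. In each of the settings (a)--(c) and in every dimension, a randomized algorithm returns a $(\delta,\eps)$-stationary point with probability at least $3/4$, using at most
\[
C\,S\,T\exp\Big(-c\,\frac{\eps}{L}\sqrt{\log T}\Big)
\]
queries.
\end{theorem}

\begin{theorem}\label{th:lower}
Let \eqref{eq:range} hold, with $\eps\le cL$. Let $n\ge CT^4\log T$, and in setting (c) let $n\ge CT^4\log(T+\sigma\delta^{H-1}/\eps)$. In each of the settings (a)--(c), for every randomized algorithm that uses at most
\[
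c\,S\,T\exp\Big(-C\,\frac{\eps}{L}\sqrt{\log T}\Big)
\]
queries, there is an instance on which its output is $(\delta,\eps)$-stationary with probability at most $1/2$. The error $\bar F$ of this instance is a Gaussian process. For the exact gradient oracle, where $F=f$, the same statement holds with $S=1$.
\end{theorem}

By the \emph{optimal number} of queries we mean the least budget with which some randomized algorithm succeeds on every instance with probability $3/4$. The exact gradient oracle is a special case of setting (a), so the dependence on $\delta$ is also settled in the absence of noise.

\begin{corollary}
Fix $L$, $\Gamma$, and $\eps\le cL$. As $\delta\to0$, the supremum over $n$ of the optimal number of exact gradient queries is
$\delta^{-1}\exp\big(-\Theta(\sqrt{\log(1/\delta)}\,)\big)$.
\end{corollary}

\subsection{Comparison with existing sample sizes}

If $\eps$ is proportional to a positive power of $\delta$, then $\eps\sqrt{\log T}\to0$ as $\delta\to0$. The two theorems then agree up to a constant factor.

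\begin{corollary}\label{cor:q}
Fix $L,\Gamma,\sigma,\theta>0$, $H\in[0,1]$, and $q>1$, and let $\eps=\theta\delta^{q-1}$. For small $\delta$ and $n$ as in Theorem~\ref{th:lower}, the optimal number of function values under Assumption~\ref{as:hold} is $\Theta(n^2\delta^{2H-3q})$.
\end{corollary}

For $H=0$ and $H=1$, the power of $\delta$ equals $\delta^{-q}$ times the sample sizes $\delta^{-2q}$ and $\delta^{2-2q}$ of \cite[Theorems 2.4 and 2.8]{RVZ}. We do not claim that the methods of \cite{RVZ} attain this total. The corollary shows that no method does better, however it distributes its samples among iterations.

\begin{remark}
Since the errors in Theorem~\ref{th:lower} are Gaussian, assuming moments of any fixed higher order changes only the constants. For $H=0$, the hard instance also satisfies $\E[\bar F(x,\xi)^2]\le\sigma^2$. Under this variance bound, the estimator of Lemma~\ref{l:est} below works equally well with a fresh $\xi_j$ at every query. Both theorems therefore apply to independent sampling.
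\end{remark}

\section{A pattern-move method for stochastic non-smooth functions}\label{s:upper}

In this section we divide $F$, $\Gamma$, $\eps$, and $\sigma$ by $L$, and so assume $L=1$. This changes neither $S$ nor $T$.

\subsection{The pattern-move scheme}

Let $\phi(x)$ be the average of $f$ over the ball of center $x$ and radius $\delta/2$. Then $\phi$ is $1$-Lipschitz and continuously differentiable, and $\phi(0)-\inf\phi\le2\Gamma$ by \eqref{eq:range}. Its gradient is an average of gradients of $f$, so
\begin{equation}\label{eq:incl}
\nabla\phi(y)\in\partial_\delta f(x)\qquad\text{whenever }\n{y-x}\le\delta/2 .
\end{equation}
Set $\beta=\eps/100$. We use two known building blocks, both proved in the appendix. The first is the usual gradient estimator \cite{KS,LZJ,Shamir17}. The second is a single epoch of the method of \cite{CMO}.

\begin{lemma}\label{l:est}
In each setting, two queries suffice to produce an unbiased estimate $g$ of $\nabla\phi(x)$ with $\E\n g^2\le G^2$, where $G^2=3S\eps^2\ge1$.
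\end{lemma}

\begin{lemma}\label{l:step}
There is a procedure, called an \emph{elementary step}, that uses at most $CS$ queries and maps $x$ to a point $x^+$ with $\n{x^+-x}\le\delta/2$ and
\[
\phi(x)-\phi(x^+)\ge\frac\delta2\big(\dist(0,\partial_\delta f(x))-Z\big).
\]
Here $Z\ge0$ is random, with $\E[Z^2]\le\beta^2$ conditionally on the past.
\end{lemma}

The number of levels, the gain per level, and the length of a block of elementary steps are
\[
J=\Big\lceil\frac{\log_2T}{4}\Big\rceil,\qquad \gamma=\frac{\beta}{40\sqrt J},\qquad P=\Big\lceil\frac{500\,T}{(2+\gamma)^J}\Big\rceil .
\]
Level $k\in[0:J]$ has a target decrease $\theta_k$ and a price $\beta_k$ per unit of length:
\[
\theta_k=(2+\gamma)^k\,\frac{\beta P\delta}{2},\qquad \beta_k=\Big(2-\frac kJ\Big)\beta .
\]
As in \cite{RVZ}, the acceptance tests use only estimates of reductions. Let $R(x,y)$ be the average of $\lceil200J^{3/2}2^JG^2/\beta^2\rceil$ independent copies of $\ip{g}{x-y}$, where $g$ estimates $\nabla\phi$ at a uniformly random point of the segment $[x,y]$. This is an unbiased estimate of $\phi(x)-\phi(y)$.

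\begin{algorithm}[H]
\caption{\texttt{Nested pattern moves}}\label{alg}
\smallskip
Call \textsc{Move}$(J,0)$. If this call returns, output the returned point.

\medskip
\textsc{Move}$(0,x)$:
\begin{enumerate}\itemsep0pt
\item Take $P$ consecutive elementary steps from $x$, ending at $x^+$.
\item \textbf{If} $R(x,x^+)\ge5\theta_0$, \textbf{then} return $x^+$.
\item \textbf{Else} stop the whole algorithm, and output the starting point of one of these $P$ steps, chosen uniformly at random.
\end{enumerate}
\textsc{Move}$(k+1,x)$:
\begin{enumerate}\itemsep0pt
\item Set $x_1=\textsc{Move}(k,x)$ and $e=\widehat{x_1-x}$.
\item \textbf{For} $t=j\theta_k/8$ with $j\in[1:\lceil8\sqrt J\rceil]$:\\
\hspace*{1em}\textbf{If} $R(x_1,x_1+te)\ge\beta_kt+3\theta_k/8$, \textbf{then} return \textsc{Move}$(k,x_1+te)$.
\item Return \textsc{Move}$(k,x_1)$.
\end{enumerate}
\end{algorithm}

A call at level $k+1$ makes two calls at level $k$, yet it achieves more than twice their target. If a pattern move is accepted, it supplies the extra decrease. If none is accepted, the second call must leave in a new direction, and the chord is then shorter than the two displacements together. This trade between turning and length is familiar from the theory of rectifiable curves \cite{Jones}.

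\subsection{Complexity analysis}

Let $\mathcal E$ be the event that every estimate computed by the algorithm satisfies
\begin{equation}\label{eq:acc}
|R(x,y)-(\phi(x)-\phi(y))|\le\beta\n{x-y}/\sqrt J .
\end{equation}
On $\mathcal E$, the error is at most $\theta_0$ in the test of level $0$. In the pattern tests we have $t\le2\sqrt J\theta_k$, so the error is at most $2\beta\theta_k\le\theta_k/8$.

The next lemma is the key step. Its last term is needed to handle two displacements of very different lengths.

\begin{lemma}\label{l:inv}
Let $\kappa=\beta/12800$. On $\mathcal E$, whenever \textsc{Move}$(k,x)$ returns a point $x+v$, there is $r>0$ with $r\ge\n v$ and
\begin{equation}\label{eq:inv}
\phi(x)-\phi(x+v)\ge\theta_k+\beta_kr+\kappa\theta_k^2/r .
\end{equation}
\end{lemma}

\begin{proof}
For $k=0$, take $r=P\delta/2=\theta_0/\beta$. The reduction is at least $4\theta_0$, and the right-hand side of \eqref{eq:inv} is $(3+\kappa\beta)\theta_0$.

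Assume the claim at level $k<J$, and write $\theta=\theta_k$. Let $(v_1,r_1)$ and $(v_2,r_2)$ belong to the two inner calls of \textsc{Move}$(k+1,x)$, and let $w=r_1+r_2$. Since $\phi$ is $1$-Lipschitz, \eqref{eq:inv} gives $r_i\ge\n{v_i}\ge\theta$.

Suppose that a pattern move of length $t$ is accepted. It reduces $\phi$ by at least $\beta_kt+\theta/4$. With $r=w+t\ge2\theta$, the total reduction is at least $9\theta/4+\beta_kr$. This suffices, because $\gamma\theta+\kappa\theta_{k+1}^2/r\le(\gamma+9\kappa/2)\theta\le\theta/4$.

Suppose now that none is accepted, so that $v=v_1+v_2$. The function $t\mapsto\phi(x_1)-\phi(x_1+te)-\beta_kt$ is $2$-Lipschitz. It is at most $\theta/2$ at $0$ and at the tested values. Hence
\begin{equation}\label{eq:line}
\phi(x_1)-\phi(x_1+te)\le\beta_kt+3\theta/4\qquad\text{for }0\le t\le\sqrt J\theta .
\end{equation}
The total reduction is at least $2\theta+\beta_kw+\kappa\theta^2/r_1$. We have $\beta_k-\beta_{k+1}=\beta/J$, $\beta_{k+1}\ge\beta$, and $\theta_{k+1}\le3\theta$. It is therefore enough to find $r\in[w/2,w]$ with $r\ge\n v$ and
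\begin{equation}\label{eq:need}
\frac{\beta w}{J}+\beta(w-r)+\frac{\kappa\theta^2}{r_1}\ \ge\ \gamma\theta+\frac{18\kappa\theta^2}{w}.
\end{equation}
If $w\ge\sqrt J\theta$, then $\beta w/J\ge\beta\theta/(2\sqrt J)+\beta\theta^2/(2w)$, and $r=w$ works.

Let $w<\sqrt J\theta$. The inequality of arithmetic and geometric means gives
\[
\frac{\beta w}{J}+\frac{2\kappa\theta^2}{w}\ge2\theta\sqrt{2\kappa\beta/J}=\gamma\theta .
\]
So \eqref{eq:need} holds once the second or the third term on its left is at least $20\kappa\theta^2/w$. If $r_1\le w/20$, the third term is that large, and we take $r=w$.

If $r_1>w/20$, let $a=v_1/r_1$ and $b=v_2/r_2$, both of norm at most $1$. We have $r_2a=te$ for some $t\in[0,r_2]$. Comparing \eqref{eq:line} with \eqref{eq:inv} for the second call gives
\[
r_2\n{a-b}\ge\phi(x_1+r_2a)-\phi(x_1+r_2b)\ge\theta/4 .
\]
Since $\n v^2=w(r_1\n a^2+r_2\n b^2)-r_1r_2\n{a-b}^2$, it follows that
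\[
w^2-\n v^2\ge r_1r_2\n{a-b}^2\ge\frac{r_1\theta^2}{16r_2}\ge\frac{\theta^2}{320}.
\]
Thus $r=w-\theta^2/(640w)$ satisfies $r\ge\max\{\n v,w/2\}$, and $\beta(w-r)=20\kappa\theta^2/w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
The algorithm makes at most $2^J$ calls at level $0$ and computes at most $10\sqrt J2^J$ estimates $R$. By Chebyshev's inequality and a union bound, $\Pb(\mathcal E)\ge0.95$.

Consider the variables $Z$ of Lemma~\ref{l:step} in one call at level $0$. They have conditional means at most $\beta$ and conditional variances at most $\beta^2$. Their average therefore exceeds $2\beta$ with probability at most $1/P$. Since $2^J/P\le6^J/(500T)\le0.012$, all these averages are at most $2\beta$ with probability at least $0.988$.

Assume that both events occur. We have $\theta_J\ge250\beta\delta T=2.5\,\Gamma>\phi(0)-\inf\phi$. By Lemma~\ref{l:inv}, \textsc{Move}$(J,0)$ cannot return, so some call at level $0$ stops the algorithm. The true reduction in that call is below $6\theta_0=6\beta P\delta/2$. By Lemma~\ref{l:step}, the average of $\dist(0,\partial_\delta f)$ over its $P$ starting points is at most $8\beta=0.08\,\eps$. By Markov's inequality, the output fails to be $(\delta,\eps)$-stationary with probability at most $0.08$. The total probability of failure is below $1/4$.

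The number of elementary steps is at most
\[
2^JP\le1000\,T(1+\gamma/2)^{-J}\le1000\,Te^{-\gamma J/3}\le1000\,Te^{-c\eps\sqrt{\log T}} .
\]
The estimates $R$ use at most $CJ^24^JS\le CS\sqrt T\log^2T\le CSTe^{-\sqrt{\log T}}$ further queries.
\end{proof}

\section{A worst-case function for small radii}\label{s:lower}

The hard function is a chain of $m$ stages, each of which reveals the next. We first construct the reward that the chain pays for progress. We then add the mechanism that leads from one stage to the next, and finally count the samples that each stage costs. The parameter $\beta\in(0,1]$ is chosen anew in this section, and will again be of order $\eps/L$.

\subsection{The multiscale reward}

Fix an integer $m\ge1$ and a radius $\rho\ge1$, and set
\[
B=10^4,\qquad \Lambda=\max\big\{1,\ \beta\sqrt{1+2\log(10\rho)}\big\},\qquad \omega_\tau=\beta e^{\Lambda-\tau}\quad(0\le\tau\le\Lambda).
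\]
For $x\in\R^m$ and $s\in[0:m]$, let $x_{>s}$ be $x$ with its first $s$ entries set to zero. Let $A_s(x)=\n{x_{>s}}$, and let $\hat x_{>s}$ be the normalization of $x_{>s}$. Define $h$ on $[0,\infty)$ by $h(0)=0$ and $h'(t)=\min\{\beta t,B\}$. The reward $\Psi$ is given by
\begin{equation}\label{eq:Psi}
\begin{gathered}
K_\tau(p)=\min_{s\in[0:m]}\{\omega_\tau s+A_s(p)\},\qquad \Phi(p)=\int_0^\Lambda K_\tau(p)\,d\tau,\\
\Psi(x)=\min_{p\in\R^m}\{\Phi(p)+h(\n{x-p})\}.
\end{gathered}
\end{equation}
Let $s_\tau(p)$ be the smallest minimizer in $K_\tau(p)$. It is nondecreasing in $\tau$, because $\omega_\tau$ decreases.

The function $K_\tau$ is a $K$-functional in the sense of interpolation theory \cite{BL}, and it is $1$-Lipschitz. Ties between tails of different sizes can give it Clarke subgradients of norm about $1/\sqrt{\log\rho}$. Integrating over $\tau$ raises this to $\Lambda/\sqrt{\log\rho}$, at the price of a factor $e^\Lambda$ in the range. It also raises the Lipschitz constant to $\Lambda$, which the last minimization brings back to at most $B$. The main work is to show that ties in this last minimization create no new stationary points.

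A \emph{pair} $(x',p)$ consists of a point $x'\ge0$ and a minimizer $p$ in the definition of $\Psi(x')$. Its \emph{length} is $\ell'=\n{x'-p}$, and its \emph{slope} is the vector $g=h'(\ell')\,\widehat{x'-p}$. For $y\in\R^m$ we write $\bar y=(y-\one)_+$.

\begin{lemma}\label{l:basic}
The function $\Psi$ is $B$-Lipschitz, and $0\le\Psi\le\beta e^\Lambda m$. Every pair satisfies $0\le p\le x'$, $\ip{g}{x'}\le2\Psi(x')$, and
\begin{equation}\label{eq:kkt}
g=\int_0^\Lambda\nu_\tau\,d\tau\ \ge\ \int_0^\Lambda\hat p_{>s_\tau(p)}\,d\tau\ \ge\ 0
\end{equation}
for some subgradients $\nu_\tau\in\partial A_{s_\tau(p)}(p)$. Where $y\mapsto\Psi(\bar y)$ is differentiable, its gradient is the slope of any pair $(\bar y,p)$.
\end{lemma}

\begin{proof}
The first two claims follow from $h'\le B$ and $K_\tau\le\omega_\tau m$. The function $\Phi$ is nondecreasing in each $|p_i|$. Projecting $p$ onto the box $[0,x']$ thus does not increase $\Phi$, and it strictly decreases $\n{x'-p}$ if it moves $p$. Hence $0\le p\le x'$ and $g\ge0$.

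Freezing the indices $s_\tau(p)$ gives a convex majorant of $\Phi$ that is exact at $p$. The point $p$ minimizes this majorant plus $h(\n{x'-\cdot})$, and the optimality condition is the equality in \eqref{eq:kkt}. The first inequality in \eqref{eq:kkt} is an equality in the coordinates with $p_i>0$, and reads $g_i\ge0$ in the others. Moreover, $\ip gp=\int A_{s_\tau(p)}(p)\,d\tau\le\Phi(p)$ and $\ip g{x'-p}=\ell'h'(\ell')\le2h(\ell')$.

Finally, let $(\bar y,p)$ be a pair. Using $\min\{p,\bar y'\}$ in \eqref{eq:Psi} shows that $\Psi(\bar y')\le\Phi(p)+h(\n{(y'-\one-p)_+})$ for all $y'$. The right-hand side is differentiable in $y'$. At $y'=y$ it equals $\Psi(\bar y)$ and has gradient $g$.
\end{proof}

The next lemma says that a perturbation of order $\ell$ rarely changes the size of a selected tail that is much larger than $\ell$.

\begin{lemma}\label{l:stab}
Let $\ell>0$ and $\n{p-x}\le2\ell$. Put $a_\tau=A_{s_\tau(x)}(x)$ and $b_\tau=A_{s_\tau(p)}(x)$. There is a set $\mathcal N(p)\subset[0,\Lambda]$ of measure at most $1$, outside of which
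\[
\max\{a_\tau,b_\tau\}<48\ell\qquad\text{or}\qquad\max\{a_\tau,b_\tau\}\le4\min\{a_\tau,b_\tau\}.
\]
\end{lemma}

\begin{proof}
If both alternatives fail, then for some $\lambda=24\ell\,2^k$ with $k\ge0$, the point $\tau$ belongs to
\[
I_\lambda=\{a_\tau\ge2\lambda,\ b_\tau\le\lambda\}\qquad\text{or}\qquad I'_\lambda=\{b_\tau\ge2\lambda,\ a_\tau\le\lambda\}.
\]
Let $\tau'<\tau$ both lie in $I_\lambda$, and set $s=s_\tau(x)$ and $t=s_{\tau'}(p)$. Then $D=A_s(x)-A_t(x)\ge\lambda$, so $s<t$. The optimality of $s$ and of $t$ gives
\[
D\le\omega_\tau(t-s),\qquad\omega_{\tau'}(t-s)\le A_s(p)-A_t(p)\le D+4\ell .
\]
Hence $e^{\tau-\tau'}\le1+4\ell/\lambda$, and $I_\lambda$ has measure at most $4\ell/\lambda$.

For $I'_\lambda$, take $s=s_\tau(p)$ and $t=s_{\tau'}(x)$. Now $D-4\ell\le\omega_\tau(t-s)$ and $\omega_{\tau'}(t-s)\le D$. So $e^{\tau-\tau'}\le(1-4\ell/\lambda)^{-1}\le1+8\ell/\lambda$. The sum of $12\ell/\lambda$ over all $k$ is $1$.
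\end{proof}

Given $x\ge0$, we call a pair $(x',p)$ \emph{near $x$} if $\n{x'-x}\le1/100$. These pairs form a compact set. We now show that a single long pair forces all of them to share a direction.

\begin{lemma}\label{l:long}
Suppose that some pair near $x$ has length at least $B/\beta$. Then there is a unit vector $w\ge0$ with $\ip gw\ge1$ for the slope $g$ of every pair near $x$.
\end{lemma}

\begin{proof}
Let $(x^*,p^*)$ be a longest pair near $x$, of length $\ell\ge B/\beta\ge B$. Let $(x',p)$ be any pair near $x$, with length $\ell'$ and slope $g$. Both $p$ and $p^*$ lie within $2\ell$ of $x$, and $\n{p-p^*}\le3\ell$.

For $a,b>0$, write $k(a,b)=\min\{a/b,b/a\}$. For nonzero tails, $\ip{\hat x_{>s}}{\hat x_{>t}}=k(A_s(x),A_t(x))$. If $p',p''$ are within $2\ell$ of $x$ and $A_s(x),A_t(x)\ge10\ell$, then
\begin{equation}\label{eq:ker}
\tfrac13k(A_s(x),A_t(x))\le\ip{\hat p'_{>s}}{\hat p''_{>t}}\le3k(A_s(x),A_t(x)).
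\end{equation}
Indeed, $\ip{p'_{>s}}{p''_{>t}}$ lies between $0.56$ and $1.44$ times $A_{\max\{s,t\}}(x)^2$. The product $A_s(p')A_t(p'')$ lies between $0.64$ and $1.44$ times $A_s(x)A_t(x)$.

With $a_\tau$ as in Lemma~\ref{l:stab}, the set $U=\{\tau:a_\tau\ge48\ell\}$ is an initial interval of $[0,\Lambda]$, possibly empty. Put
\[
w_0=\int_U\hat x_{>s_\tau(x)}\,d\tau,\qquad\text{so that}\qquad\n{w_0}^2=\int_U\int_Uk(a_\tau,a_{\tau'})\,d\tau\,d\tau'.
\]

\emph{Case 1: $\n{w_0}\ge13$.} By \eqref{eq:kkt}, \eqref{eq:ker}, and Lemma~\ref{l:stab},
\[
\ip g{w_0}\ge\int_{U\setminus\mathcal N(p)}\ip{\hat p_{>s_\tau(p)}}{w_0}\,d\tau\ge\frac1{12}\int_{U\setminus\mathcal N(p)}\ip{\hat x_{>s_\tau(x)}}{w_0}\,d\tau\ge\frac{\n{w_0}^2-\n{w_0}}{12}.
\]
So $w=\hat w_0$ works.

\emph{Case 2: $\n{w_0}<13$.} Let $r$ be the first index with $A_r(x)\le192\ell$. We prove that
\begin{equation}\label{eq:goal}
\ip g{x'_{>r}}\ge600\,\ell .
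\end{equation}
Since $\n g\n{x'-x}\le\ell$, this shows that $w=\hat x_{>r}$ works.

Let $\tau_1=\min\{\Lambda,|U|+1\}$. Every $\tau\notin U$ with $s_\tau(p)<r$ belongs to $\mathcal N(p)$. As $s_\tau(p)$ is nondecreasing, it follows that
\begin{equation}\label{eq:late}
s_\tau(p)\ge r\qquad\text{for }\tau>\tau_1 .
\end{equation}
Let $\tilde p\in\{p,p^*\}$. By \eqref{eq:ker} and Lemma~\ref{l:stab}, the integral of $\hat p_{>s_\tau(\tilde p)}$ over $U\setminus\mathcal N(\tilde p)$ has norm at most $\sqrt{48}\,\n{w_0}\le91$. The rest of $[0,\tau_1]$ has measure at most $2$. We also have $\n{\nu_\tau}\le1$, and $\nu_\tau=\hat p_{>s_\tau(p)}$ on $U\setminus\mathcal N(p)$. Therefore
\begin{equation}\label{eq:early}
\Big\|\int_0^{\tau_1}\nu_\tau\,d\tau\Big\|\le93,\qquad\Big\|\int_0^{\tau_1}\hat p_{>s_\tau(p^*)}\,d\tau\Big\|\le93 .
\end{equation}

Suppose first that $\ell'>\ell/2$, so that $\n g\ge B/2$. By \eqref{eq:kkt}, \eqref{eq:late}, and \eqref{eq:early}, the first $r$ entries of $g$ have norm at most $93$. Hence $\n{g_{>r}}^2\ge B^2/8$. Also $x'\ge x'-p=\ell'\hat g\ge\ell g/(2B)$. Thus $\ip g{x'_{>r}}\ge B\ell/16$, which gives \eqref{eq:goal}.

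Suppose next that $\ell'\le\ell/2$. Since $|\Psi(x')-\Psi(x^*)|\le B/50\le\ell$,
\begin{equation}\label{eq:drop}
\Phi(p)-\Phi(p^*)\ge h(\ell)-h(\ell/2)-\ell\ge(B/4-1)\ell .
\end{equation}
We bound the left-hand side from above. Let $D_\tau=K_\tau(p)-K_\tau(p^*)$, so that $|D_\tau|\le3\ell$. With $t=s_\tau(p^*)$, convexity gives $D_\tau\le A_t(p)-A_t(p^*)\le\ip{\hat p_{>t}}{p-p^*}$. By \eqref{eq:early},
\[
\int_0^{\tau_1}D_\tau\,d\tau\le279\,\ell .
\]
For the remaining interval, note that $e^\tau K_\tau(p)=\min_s\{\beta e^\Lambda s+e^\tau A_s(p)\}$. Differentiating gives $K_\tau(p)+\frac{d}{d\tau}K_\tau(p)=A_{s_\tau(p)}(p)$ for almost every $\tau$, and likewise for $p^*$. Hence $D_\tau+\frac d{d\tau}D_\tau\le A_{s_\tau(p)}(p)$. By \eqref{eq:late}, \eqref{eq:kkt}, and $p\le x'$,
\[
\int_{\tau_1}^\Lambda D_\tau\,d\tau\le6\ell+\int_{\tau_1}^\Lambda\ip{\hat p_{>s_\tau(p)}}{p_{>r}}\,d\tau\le6\ell+\ip g{x'_{>r}} .
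\]
Together with \eqref{eq:drop}, this gives $\ip g{x'_{>r}}\ge(B/4-286)\ell$, and \eqref{eq:goal} follows.
\end{proof}

We say that $x\ge0$ is \emph{at front $s$} if $A_s(x)\le1/10$, and either $s=0$ or $x_s\ge1/2$. Informally, stage $s$ is complete and the next one has barely started. Away from the fronts, the reward alone provides a direction of progress.

\begin{proposition}\label{p:dir}
Let $x\ge0$ with $\n x\le\rho$ be at no front. Then there is a unit vector $w\ge0$ with $\ip gw\ge\beta/80$ for the slope $g$ of every pair near $x$.
\end{proposition}

\begin{proof}
By Lemma~\ref{l:long}, we may assume that all pairs near $x$ have length below $B/\beta$. Their slopes are then $g=\beta(x'-p)$. Let $r$ be the first index with $A_r(x)\le1/10$. Since $x$ is not at front $r$, we have $r\ge1$ and $x_r<1/2$.

Fix a pair $(x',p)$ near $x$, and note that $A_{r-1}(x')\le1$. Set the entries $p_r,\dots,p_m$ to zero. This increases no $K_\tau$, and it lowers $K_\tau$ by at least $\omega_\tau\ge\beta$ whenever $s_\tau(p)\ge r$. It increases $h(\n{x'-p})$ by at most $\beta A_{r-1}(x')^2/2\le\beta/2$. By the optimality of $p$, the set $\{\tau:s_\tau(p)\ge r\}$ has measure at most $1/2$. So $s_\tau(p)<r$ on a set of measure at least $\Lambda/2$.

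Let $\alpha_i=\max\{1/10,A_{i-1}(x)\}$, and define $w'_i=x_i/\alpha_i$ and $w''_i=x_i/\alpha_i^2$. Since $x_i^2=A_{i-1}(x)^2-A_i(x)^2$,
\[
\n{w'}^2\le\int_0^{\rho^2}\frac{dt}{\max\{0.01,t\}}=1+2\log(10\rho),\qquad\n{w''}^2\le\int_0^\infty\frac{dt}{\max\{0.01,t\}^2}=200 .
\]
For $s<r$ and $i>s$, we have $\alpha_i\le A_s(x)$ and $\n{x'-x}\le A_s(x)/10$. If $A_s(p)\le A_s(x)/2$ for some $s<r$, then
\[
\ip g{w''}\ge\beta\,\frac{\ip{x'-p}{x_{>s}}}{A_s(x)^2}\ge0.4\,\beta .
\]
Otherwise, using $x'\ge p$, every $s<r$ satisfies
\[
\ip{\hat p_{>s}}{w'}\ge\frac{\ip{\hat p_{>s}}{x}}{A_s(x)}\ge\frac{A_s(p)-\n{x'-x}}{A_s(x)}\ge0.4,
\]
and \eqref{eq:kkt} gives $\ip g{w'}\ge0.2\,\Lambda$.

The vector $w'/\sqrt{1+2\log(10\rho)}+w''$ is nonnegative, depends only on $x$, and has norm at most $16$. In both cases its inner product with $g$ is at least $0.2\,\beta$.
\end{proof}

\subsection{The worst-case objective}

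At a front, progress will require finding a hidden direction in a second block of variables. Split the variable as $(a,z)\in\R^{\lfloor n/2\rfloor}\times\R^{\lceil n/2\rceil}$. Take orthonormal vectors $v_1,\dots,v_m$ in the first block and $u_1,\dots,u_m$ in the second. Let $\Pi$ be the projection onto the ball of radius $\rho$ around the origin, and set
\[
y_i=\ip{v_i}{\Pi(a)},\qquad\pi(z)=\frac{z}{\sqrt{1+\n z^2}} .
\]
Write $[t]=\min\{1,t_+\}$. With the convention $\bar y_0=1$, define
\[
\chi_s(y)=[3-10A_s(\bar y)]\,[10\bar y_s-3],\qquad\psi(\alpha,t)=\alpha+[10\alpha-5]\,[(t+3)/6].
\]
At each $y$, at most one $\chi_s$ is nonzero. If $\bar y$ is at front $s$, then $\chi_s=1$ within distance $1/10$ of $y$. With $\eta=\beta/10^4$, the objective is
\begin{align*}
f_0(y,z)&=-\Psi(\bar y)+\n{(-\one-y)_+}+(\n z-10)_+-\eta\sum_{s=0}^{m-1}\chi_s(y)\,\psi\big(\ip{u_{s+1}}{\pi(z)},y_{s+1}\big),\\
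f(a,z)&=f_0(y,z)+(\n a-\rho/2)_+ .
\end{align*}
The sum is bounded by $2$ in absolute value and is $50$-Lipschitz. Hence $f$ is $(B+4)$-Lipschitz, and $f(0)-\inf f\le2\beta e^\Lambda m$.

\begin{lemma}\label{l:nonstat}
There are absolute constants $\delta_0,c_0\in(0,1)$ and $C_0$ with the following property. If $\rho\ge C_0e^\Lambda m/\beta$, then $\dist(0,\partial_{\delta_0}f(a,z))\ge c_0\beta$ at every point with $y_m<3/2$.
\end{lemma}

\begin{proof}
We first treat $f_0$, at a point with $\n y\le\rho$ and $y_m<3/2$. We exhibit a direction of norm at most $2$ along which $f_0$ has derivative at most $-c\beta$, almost everywhere in a ball of absolute radius around the point. Note that the first two terms of $f_0$ are nonincreasing in each $y_i$, and that the last term is $(\beta/200)$-Lipschitz. We use the first of the following cases that applies.
\begin{enumerate}
\item[(i)] If $\bar y$ is at no front, move $y$ along the vector $w$ of Proposition~\ref{p:dir}. By Lemma~\ref{l:basic}, the derivative is at most $-\beta/80+\beta/200$.
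\item[(ii)] If $\n{(-\one-y)_+}\ge1/2$, move $y$ along the normalization of $(-\one-y)_+$. The second term has derivative at most $-0.9$.
\item[(iii)] If $\n z\ge11$, move $z$ along $-\hat z$. The third term has derivative at most $-0.9$.
\end{enumerate}
In the remaining cases $\bar y$ is at a front $s<m$, so $\chi_s=1$ nearby, and $-1.5\le y_{s+1}\le1.1$. Write $u=u_{s+1}$, $\pi=\pi(z)$, and $\alpha=\ip u\pi$.
\begin{enumerate}
\item[(iv)] If $\alpha\ge0.7$, increase $y_{s+1}$. The derivative is at most $-\eta/6$.
\item[(v)] If $\alpha<0.7$, move $z$ along $e=u-0.8\pi$. We have $\nabla\alpha=(u-\alpha\pi)/\sqrt{1+\n z^2}$ and
\[
\ip e{u-\alpha\pi}=1-\alpha^2-0.8\alpha(1-\n\pi^2)\ge0.44(1-\n\pi^2)\ge0.44/122 .
\]
If $\n z\ge9$, then also $\ip e\pi=\alpha-0.8\n\pi^2\le-0.09$. The maps $\pi$ and $\nabla\alpha$ are Lipschitz with absolute constants. So, in a ball of absolute radius, $\alpha$ increases along $e$ at rate at least $c$, and the third term of $f_0$ does not increase. Since $\partial_\alpha\psi\ge1$, the derivative is at most $-c\eta$.
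\end{enumerate}
Null sets can be ignored in forming the Clarke subdifferential \cite[Theorem 2.5.1]{Clarke}. Thus $\dist(0,\partial_{\delta_0}f_0(y,z))\ge2c_0\beta$ for absolute constants $\delta_0,c_0\in(0,1/2)$.

We now pass to $f$, whose first term we call $f_1(a,z)$. Almost everywhere,
\[
\ip{\nabla_yf_0}{y}\ge-Ce^\Lambda m .
\]
Indeed, a slope $g$ satisfies $\ip gy\le\ip g{\bar y}+\ip g\one\le2\Psi(\bar y)+B\sqrt m$. The second term of $f_0$ contributes a nonnegative amount. The last term has zero partial derivative in $y_i$ unless $|y_i|\le3$. It follows that $\ip{\nabla_af_1}a\ge-Ce^\Lambda m$ almost everywhere, the left-hand side being zero for $\n a>\rho$.

If $\n a<\rho/4$, then $f=f_1$ and $\Pi$ is the identity within distance $1$ of the point, and we are done. Let $\n a\ge\rho/4$, and put $\zeta=c_0\beta/2$ and $e=(\hat a,0)$. For $C_0$ large, every element of $\partial_{\delta_0}f(a,z)$ is within $\zeta$ of a vector $g_1+\lambda e$, where
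\[
g_1\in\partial_{\delta_0}f_1(a,z),\qquad\lambda\in[0,1],\qquad\ip{g_1}e\ge-\zeta .
\]
If $\n a\ge3\rho/4$, then $\lambda=1$, and the element has norm at least $1-2\zeta$. Otherwise $\Pi$ is the identity nearby, so $\n{g_1}\ge2c_0\beta$. Since $\n{g_1+\lambda e}^2\ge\n{g_1}^2-\zeta^2$, the element has norm at least $2c_0\beta-2\zeta$. Both bounds are at least $c_0\beta$.
\end{proof}

Finally, we add the noise. Let $\xi=(W_1,\dots,W_m)$ consist of independent standard Gaussian vectors in the second block. For $\varsigma\ge0$, set
\begin{equation}\label{eq:F}
F((a,z),\xi)=f(a,z)-\eta\varsigma\sum_{s=0}^{m-1}\chi_s(y)\ip{W_{s+1}}{\pi(z)} .
\end{equation}

\subsection{Lower bound analysis}

The cost of one stage comes from the following lemma. It is in the spirit of \cite{DJWW,Shamir13} and is proved in the appendix.

\begin{lemma}\label{l:info}
Let $q_1,\dots,q_d$ be known orthonormal vectors, with $d\ge400$, and let $u=d^{-1/2}\sum_i\vartheta_iq_i$ with independent uniform signs $\vartheta_i$. Let $Y_j=u+\varsigma W^j$, with independent standard Gaussian vectors $W^j$. An algorithm makes $M$ adaptive observations, where $\log(M+1)\le d/16$, and then names $M+1$ vectors $e$ in the unit ball. Assume that either
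\begin{itemize}
\item each observation is a linear functional of one $Y_j$, and $M\le d^2\varsigma^2/625$; or
\item each observation is a whole vector $Y_j$, and $M\le d\varsigma^2/625$.
\end{itemize}
Then, with probability at least $9/10$, all the named vectors satisfy $\ip ue<1/2$.
\end{lemma}

The later stages are concealed by a random rotation, as in \cite{Arjevani,CDHS}.

\begin{proof}[Proof of Theorem~\ref{th:lower}]
\emph{Parameters.} Take
\[
\beta=\frac{4(B+4)\eps}{c_0L},\qquad\rho=T^2,\qquad m=\lfloor c_1Te^{-\Lambda}\rfloor,
\]
with a small absolute constant $c_1$. For $\eps/L$ small enough, we have $1/T\le\beta\le1$, and $T\ge L/\eps$ is so large that $c_1Te^{-\Lambda}\ge2$. Hence
\begin{equation}\label{eq:m}
m\ge c\,T\exp\big(-C(\eps/L)\sqrt{\log T}\,\big),
\end{equation}
and the hypothesis of Lemma~\ref{l:nonstat} holds.

The instance is $x\mapsto\mu F(\delta_0x/\delta,\xi)$, with $\mu=L\delta/(2(B+4)\delta_0)$. Its mean is $(L/2)$-Lipschitz. Since $\mu\beta=2\delta\eps/(c_0\delta_0)$, its initial gap is at most $\Gamma$ for $c_1$ small. By Lemma~\ref{l:nonstat}, every $(\delta,\eps)$-stationary point has $y_m\ge3/2$.

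The map $(a,z)\mapsto(\chi_s(y)\pi(z))_s$ has norm at most $1$ and is $C$-Lipschitz. The error of the instance is therefore a Gaussian process with standard deviation at most $C\delta\eps\varsigma$. Its increments have standard deviation at most
\[
C\eps\varsigma\min\{\delta,\n{x-x'}\}\le C\eps\varsigma\,\delta^{1-H}\n{x-x'}^H .
\]
In setting (c) we take $\varsigma=c\sigma\delta^{H-1}/\eps$, and Assumption~\ref{as:hold} holds. The error is also Lipschitz, with constant $C\eps\varsigma\max_s\n{W_s}$, and $\E\max_s\n{W_s}^2\le Cn$ because $m\le n$. In settings (a) and (b) we take $\varsigma=cL/(\eps\sqrt n)$, and Assumption~\ref{as:lip} holds. For the exact oracle we take $\varsigma=0$.

Let $M=\lfloor10^{-4}n^2\varsigma^2\rfloor$ for value oracles and $M=\lfloor10^{-4}n\varsigma^2\rfloor$ for gradient oracles. In every case, $M+1\ge cS$. By \eqref{eq:m}, it suffices to treat algorithms with fewer than $m(M+1)/2$ queries. From now on we work with the unscaled function \eqref{eq:F}.

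\emph{A game with phases.} Let $(v_i)$ be a uniformly random orthonormal system. Independently, generate $u_{s+1}$ as in Lemma~\ref{l:info}, from an orthonormal basis of $\{u_1,\dots,u_s\}^\perp$ chosen measurably from $u_1,\dots,u_s$. The dimension of this complement is $d\ge n/4$.

For $s<m$, let $F^{(s)}$ be obtained from $F$ by setting $y_i=0$ for $i>s$, and replacing $\psi(\alpha,y_{s+1})$ by $\alpha$ in the term of index $s$. Let $F^{(m)}=F$. Then $F=F^{(s)}$ in a neighborhood of any point with
\begin{equation}\label{eq:hide}
\ip{u_{s+1}}{\pi(z)}<1/2\qquad\text{and}\qquad|y_i|<1\ \text{ for all }i>s .
\end{equation}
Moreover, $F^{(s)}$ is the sum of a function determined by $(u_i,v_i,W_i)_{i\le s}$ and of
\begin{equation}\label{eq:lin}
-\eta\,\chi_s(y_1,\dots,y_s,0,\dots,0)\,\ip{u_{s+1}+\varsigma W_{s+1}}{\pi(z)} .
\end{equation}

We run the algorithm in the following game, which starts in phase $0$. Suppose that a query is submitted in phase $s$. If $s<m$ and $\ip{u_{s+1}}{\pi(z)}\ge1/2$, the game moves to phase $s+1$ and the same query is submitted again. Otherwise the query is answered using $F^{(s)}$. The output is assigned to the phase in which the algorithm halts.

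\emph{Most phases are long.} Call a phase $s<m$ short if the game leaves it after at most $M$ answers. Condition on the randomness of the algorithm, on all $v_i$, and on $u_i$ and all copies of $W_i$ for $i\le s$. This determines the game up to the start of phase $s$, and it leaves the signs of $u_{s+1}$ uniform. By \eqref{eq:lin}, each answer in phase $s$ is determined by one observation of the kind allowed in Lemma~\ref{l:info}.

Continue answering with $F^{(s)}$, and name the vectors $\pi(z)$ of the first $M+1$ queries of the phase. The assumption on $n$ gives $d\ge400$ and $\log(M+1)\le d/16$. So the phase is short with probability at most $1/10$. To reach phase $m$ with fewer than $m(M+1)/2$ answers, more than half of the phases must be short. By Markov's inequality, this has probability at most $1/5$.

\emph{The game agrees with the true run.} Fix a query, or the output, and a phase $s$. The event that this point is assigned to phase $s$, and its location on that event, depend on $(v_i)$ only through $v_1,\dots,v_s$. Given these, each $v_i$ with $i>s$ is uniform on the unit sphere of a subspace of dimension at least $n/4$. Since $\n{\Pi(a)}\le\rho$, we have $|y_i|\ge1$ with probability at most $2e^{-n/(8\rho^2)}$. Hence the second condition in \eqref{eq:hide} fails for some query or for the output with probability at most
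\[
2m^2(M+1)e^{-n/(8T^4)}\le1/10,
\]
again by the assumption on $n$. The first condition holds for every query answered before phase $m$, by the rules of the game.

With probability at least $7/10$, the game thus coincides with the true run and ends before phase $m$, at an output with $|y_m|<1$. Such an output is not stationary. By averaging, some fixed choice of $(u_i,v_i)$ gives the required instance.
\end{proof}

\section{Concluding remarks and future work}\label{s:concl}

Dividing the initial gap by the sufficient decrease is the basic counting argument of non-smooth complexity analysis. We have shown that, in high dimension and for small $\eps/L$, this count is sharp whenever $\log T=O(L^2/\eps^2)$. This includes every sufficient decrease power $q>1$. Beyond that range, pattern moves improve on it by a factor $\exp(\Theta((\eps/L)\sqrt{\log T}))$, and no randomized method improves on it by more.

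Several questions remain. We have not determined the constant in the exponent. For exact gradients, our two bounds differ by a further factor $L^2/\eps^2$, which the construction of \cite{Kornowski} might help to remove. The dimension required by the lower bound is probably far from the smallest possible. Finally, the errors of infinite variance allowed in \cite{RVZ} are not covered by our upper bound.

\appendix
\section{Appendix}

This appendix contains the three postponed proofs. In the first two, $L=1$.

\begin{proof}[Proof of Lemma~\ref{l:est}]
In setting (a), take $g=\nabla F(y,\xi)$, with $y$ uniform in the ball of center $x$ and radius $\delta/2$. This gradient exists almost surely and has second moment at most $1$. It is unbiased by dominated convergence.

In settings (b) and (c), take $e$ uniform on the unit sphere and
\[
g=\frac n\delta\big(F(x+\delta e/2,\xi)-F(x-\delta e/2,\xi)\big)\,e .
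\]
It is unbiased by the divergence theorem. If $\varphi$ is $\lambda$-Lipschitz, then $e\mapsto\varphi(x+\delta e/2)-\varphi(x-\delta e/2)$ is odd and $\lambda\delta$-Lipschitz. By the Poincar\'e inequality on the sphere, its second moment is at most $\lambda^2\delta^2/(n-1)\le2\lambda^2\delta^2/n$. The last bound is immediate for $n=1$.

Taking $\varphi=F(\cdot,\xi)$ gives $\E\n g^2\le2n$ in setting (b). Taking $\varphi=f$ and adding the variance of the error gives $\E\n g^2\le2n+n^2\sigma^2\delta^{2H-2}$ in setting (c). Each bound is at most $3S\eps^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:step}]
Let $M=\lceil25G^2/\beta^2\rceil$, $D=\delta/(2M)$, $x_0=x$, and $d_1=0$. For $t\in[1:M]$, set $x_t=x_{t-1}+d_t$, draw $w_t$ uniformly on $[x_{t-1},x_t]$, and let $g_t$ estimate $\nabla\phi(w_t)$. Put $Q_t=\sum_{i\le t}\n{g_i}^2$. Let $d_{t+1}$ be the projection of $d_t-D\sqrt{2/Q_t}\,g_t$ onto the ball of radius $D$, with $d_{t+1}=d_t$ if $Q_t=0$. Return $x^+=x_M$.

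The regret bound for projected online gradient descent with these stepsizes \cite{Orabona} is
\[
\sum_t\ip{g_t}{d_t-d}\le2\sqrt2\,D\sqrt{Q_M}\qquad\text{for all }\n d\le D .
\]
Hence $\sum_t\ip{g_t}{d_t}\le-D\n{\sum_tg_t}+3D\sqrt{Q_M}$. By \eqref{eq:incl} and convexity, $\n{\sum_t\nabla\phi(w_t)}\ge M\dist(0,\partial_\delta f(x))$.

Let $e_t=g_t-\nabla\phi(w_t)$ and $\zeta_t=(\phi(x_t)-\phi(x_{t-1})-\ip{g_t}{d_t})/D$. The claimed inequality then holds with
\[
Z=\frac1M\Big(3\sqrt{Q_M}+\Big\|\sum_te_t\Big\|+\Big|\sum_t\zeta_t\Big|\Big).
\]
Both $(e_t)$ and $(\zeta_t)$ are martingale differences with second moments at most $G^2$. So $(\E Z^2)^{1/2}\le5G/\sqrt M\le\beta$. The step uses at most $2M\le CS$ queries.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:info}]
We may assume that the algorithm is deterministic. Let $O$ be the list of observations and $P_\vartheta$ its law given $\vartheta$. Let $\vartheta^i$ be $\vartheta$ with the $i$-th sign reversed. Since the signs are independent, the mutual information satisfies
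\[
I(\vartheta;O)\le\sum_iI(\vartheta_i;O\mid\vartheta_{-i})\le\sum_i\E\,\mathrm{KL}(P_\vartheta\,\|\,P_{\vartheta^i}).
\]
If $M=0$, the information is zero. Let $M\ge1$, so that $\varsigma>0$.

For linear observations, orthonormalize the functionals applied to each $Y_j$, and discard redundant ones. Given $u$ and the past, an observation $\ip{Y_j}{e}$ with $\n e=1$ is then normal with mean $\ip ue$ and variance $\varsigma^2$. It contributes $2\ip{q_i}e^2/(d\varsigma^2)$ to the $i$-th divergence. Summing over $i$ and over the observations gives $I(\vartheta;O)\le2M/(d\varsigma^2)$. For whole vectors, the same computation gives $2M/\varsigma^2$. In both cases, $I(\vartheta;O)\le2d/625$.

Let $\mathcal A$ be the event that some named vector has $\ip ue\ge1/2$. If $O$ were independent of $\vartheta$, Hoeffding's inequality would bound its probability by $(M+1)e^{-d/8}\le e^{-d/16}$. The data processing inequality, applied to the indicator of $\mathcal A$, gives
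\[
\Pb(\mathcal A)\le\frac{I(\vartheta;O)+\log2}{d/16}\le\frac{32}{625}+\frac{16\log2}{400}<\frac1{10}.\qedhere
\]
\end{proof}

\end{document}
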